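\documentclass[12pt,a4paper,oneside]{book}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ns{{\mathcal{N}_{\Phi}(\Omega)}}
\def\Pf{\mathcal{P}_{\Phi,X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[chapter]
\newtheorem{remark}{Remark}[chapter]

\title{A polynomial gap between interpolation and the eigenbasis\\ for some radial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{\numberline{}Introduction}

A positive definite kernel on a compact set $\Omega\subset\R^n$ provides two kinds of $N$-dimensional approximation spaces. The span of its first $N$ eigenfunctions is optimal in $L_2(\Omega)$, but it is rarely available. The span of $N$ translates is what one can use in practice, since it requires only point values.

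The \emph{weighted SVD basis} of De Marchi and Santin \cite{San,DMS} connects the two: the translates are centered at the nodes of a cubature rule and are recombined so as to imitate the eigenfunctions. Its error estimate \cite[Prop.~3.11]{San} has two terms. One is the eigenvalue tail $\tau_N=\sum_{j>N}\lambda_j$, and the other measures the quality of the imitation. The thesis \cite{San} ends by proposing to refine this estimate through the decay of the eigenvalues and the choice of the rule. Here we study how far such a refinement can go.

Let $E_N$ be the least squared $L_2$-norm of the Power Function that can be reached with $N$ nodes, and let $W_N$ be the least squared worst-case $L_2$-error. For the eigenspace these two errors are $\tau_N$ and $\lambda_{N+1}$ \cite{SS}. Volume sampling \cite{DRVW,GS,BBC} gives, for every kernel,
\begin{equation}\tag{$*$}
E_N\leqslant\frac{N+1}{N+1-M}\,\tau_M\qquad(M\leqslant N),
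\end{equation}
so that $1\leqslant E_N/\tau_N\leqslant N+1$.

Large ratios are known for matrices \cite{DRVW,GS,DKM}, and there are sharp examples of the same type in the uniform norm \cite{NU}. They live on finite sets chosen according to $N$, where the nodes cannot be moved. For periodic kernels, Hinrichs, Krieg, Novak and Vyb\'iral \cite{HKNV} showed that $W_N/\lambda_{N+1}$ is unbounded for certain slowly decaying eigenvalues. Their lower bounds have the order $\tau_N/N$, which is below $\lambda_{N+1}$ when the decay is fast. For a nonperiodic radial kernel, Xun \cite[Thm.~C.12]{Xun} recently proved a strict gap between points and eigenfunctions. For Mat\'ern kernels, however, and whenever $\lambda_j\asymp j^{-p}$, the ratio $E_N/\tau_N$ is bounded by $(*)$. We know of no earlier example of a radial kernel on a fixed connected domain for which $E_N/\tau_N$ is unbounded.

We prove that this ratio can grow like a power of $N$, and in a range of cases we find the exact power.
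\begin{itemize}
\item For all $1\leqslant M\leqslant N$ there is a radial kernel on $[0,1]$, depending on $M$ and $N$, with
\[
E_N\geqslant \frac{c\,N}{\max\{N+1-M,\sqrt N\}}\,\tau_M .
\]
Thus $(*)$ is sharp up to an absolute constant as soon as $N+1-M\geqslant\sqrt N$, and for $M=N$ the loss is at least $c\sqrt N$ (Theorem \ref{th:over}).
\item For $0<\alpha\leqslant1/2$ and $\gamma>0$ there is a single $\mathcal C^\infty$ radial kernel on $[0,1]$ with $\lambda_j\asymp e^{-\gamma j^\alpha}$ such that $E_N\asymp N^\alpha\tau_N$ and $W_N\asymp N^\alpha\lambda_{N+1}$ for infinitely many $N$. No kernel with this decay has errors of larger order (Theorem \ref{th:decay}).
\item Among periodic kernels whose Fourier coefficients are a rearrangement of $e^{-\gamma|2k|^\alpha}$, the ratio $E_N/\tau_N$ can be unbounded if $0<\alpha<1$ and is always bounded if $\alpha>1$ (Corollary \ref{cor:dich}).
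\item On every bounded Lipschitz domain of $\R^n$, and for every $0<\alpha<1/(2n)$, there is a $\mathcal C^\infty$ radial kernel with $E_N\geqslant cN^\alpha\tau_N$ and $W_N\geqslant cN^\alpha\lambda_{N+1}$ for infinitely many $N$ (Theorem \ref{th:domain}).
\end{itemize}
The lower bounds hold for all nodes, hence for all cubature rules. The kernels are built for the purpose, and nothing is claimed about the Gaussian or the other classical kernels. For $M=N$ on the interval we do not determine the worst loss: it lies between $c\sqrt N$ and $N+1$.

Two earlier ideas are behind the construction. The finite examples \cite{DRVW,NU} are essentially circulant matrices with a few very small Fourier coefficients, and we imitate them by placing many sparse holes in the spectrum. To control arbitrary nodes we translate the spectrum and count dimensions, a combination used by Kozma, Nitzan and Olevskii \cite{KNO} for Riesz bases of exponentials.

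Chapter \ref{ch:general} fixes the notation and derives the upper bounds from known results. Chapter \ref{ch:mod} presents the tool used for all the lower bounds. It is applied to the interval in Chapter \ref{ch:interval} and to general domains in Chapter \ref{ch:domain}. The last chapter lists what remains open.

\chapter{Kernels and eigenvalues}\label{ch:general}

This chapter introduces the two errors, relates them to the weighted SVD basis and bounds them from above. For the general theory we refer to \cite{Aro,Wen}.

\section{Native Space and errors}

Let $\Omega\subset\R^n$ be compact and of positive measure, and write $\|\cdot\|_2$ for the norm of $L_2(\Omega)$. By a \emph{kernel} we mean a continuous, real, symmetric, positive semidefinite function $\Phi$ on $\Omega\times\Omega$. It is \emph{positive definite} if its matrices at distinct points are nonsingular, and \emph{radial} if $\Phi(x,y)=\phi(|x-y|)$.

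The integral operator $T_\Phi$ on $L_2(\Omega)$ has eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\dots$, and we assume that it has infinite rank. We set
\[
\tau_M=\sum_{j>M}\lambda_j=\min_{\operatorname{rank}\Pi\leqslant M}\tr\big((I-\Pi)T_\Phi\big),
\]
where $\Pi$ runs over orthogonal projections. The second expression shows that
\begin{equation}\label{eq:subadd}
\tau_{i+j}(\Phi+\Psi)\leqslant\tau_i(\Phi)+\tau_j(\Psi).
\end{equation}

Let $\ns$ be the Native Space, with norm $\|\cdot\|_\Phi$. For a finite set $X\subset\Omega$, the interpolation residual $f-P_X[f]$ is the orthogonal projection of $f$ onto
\[
\mathcal N_X^0=\{g\in\ns:\ g|_X=0\}.
\]
Hence the Power Function is $\Pf(x)=\sup\{|g(x)|:\ g\in\mathcal N_X^0,\ \|g\|_\Phi\leqslant1\}$.

\begin{defin}[Errors]
We set
\[
E(X)=\int_\Omega\Pf(x)^2\,dx,\qquad
W(X)=\sup_{\|f\|_\Phi\leqslant1}\|f-P_X[f]\|_2^2=\sup_{g\in\mathcal N_X^0,\ \|g\|_\Phi\leqslant1}\|g\|_2^2 ,
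\]
and we denote by $E_N$ and $W_N$ their infima over all $X\subset\Omega$ with $|X|\leqslant N$.
\end{defin}

Clearly $W(X)\leqslant E(X)$. No method that uses only the values on $X$ has squared worst-case error below $W(X)$, because it cannot distinguish $g\in\mathcal N_X^0$ from $-g$.

We allow complex functions, with $\|f+\mathrm ig\|_\Phi^2=\|f\|_\Phi^2+\|g\|_\Phi^2$ for real $f,g$. This changes none of the suprema above. We also use the following \emph{monotonicity}. If $\Phi-\Psi$ is positive semidefinite, then $\|f\|_\Phi\leqslant\|f\|_\Psi$ \cite{Aro}, so both errors are at least as large for $\Phi$ as for $\Psi$.

\section{The weighted SVD estimate}

A cubature rule with $N$ nodes $X$ and positive weights defines a weighted SVD basis $u_1,\dots,u_N$. We only need to know that it is a $\Phi$-orthonormal basis of the span of the translates, so that $\Pf(x)^2=\Phi(x,x)-\sum_j u_j(x)^2$.

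Let $\varphi_j$ be the $\Phi$-orthonormal eigenfunctions. Since $\|\varphi_j\|_2^2=\lambda_j$ and $\|u_j\|_2^2\leqslant\lambda_1$, integration gives
\begin{equation}\label{eq:santin}
W(X)\leqslant E(X)=\tau_N+\sum_{j=1}^N\big(\lambda_j-\|u_j\|_2^2\big)
\leqslant\tau_N+2\sqrt{\lambda_1}\sum_{j=1}^N\|u_j-\varphi_j\|_2 .
\end{equation}
Up to the value of the constant, this is \cite[Prop.~3.11]{San}. The middle sum is the exact contribution of the cubature rule, and it is at least $E_N-\tau_N$ for every rule. Truncating the basis after $M\leqslant N$ terms can only increase the Power Function.

\section{Upper bounds}

The first of the following bounds is due to Guruswami and Sinop \cite{GS} for matrices; see \cite{BBC} for kernels. The second combines it with a theorem of Dolbeault, Krieg and Ullrich \cite[Thm.~1]{DKU}. In our notation that theorem says that there is a universal integer $c_*$ such that $W_{c_*m}\leqslant\tau_m/m$ for all $m\geqslant1$, in every separable reproducing kernel Hilbert space whose kernel has finite trace.

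\begin{prop}[Upper bounds]\label{pr:upper}
For every kernel and all $0\leqslant M\leqslant N$, with an absolute constant $C$,
\[
E_N\leqslant\frac{N+1}{N+1-M}\,\tau_M,\qquad W_N\leqslant C\,\frac{N+1}{(N+1-M)^2}\,\tau_M .
\]
\end{prop}
\begin{proof}
Let $A_X$ be the kernel matrix and let $S_N$ be the $N$-th elementary symmetric function of the eigenvalues. We have $\int_{\Omega^N}\det A_X\,dX=N!\,S_N$ and $\Pf(x)^2\det A_X=\det A_{(X,x)}$. So, if $X$ is drawn with density proportional to $\det A_X$, the mean of $E(X)$ is $(N+1)S_{N+1}/S_N$. Every set of $N+1$ indices has at least $N+1-M$ elements larger than $M$, hence $(N+1-M)S_{N+1}\leqslant\tau_MS_N$. This gives the first bound.

The quoted theorem and the trivial bound $W_0\leqslant\tau_0$ imply $W_p\leqslant C\tau_0/(p+1)$ for all $p\geqslant0$. Apply this to the space $\mathcal N_X^0$, whose kernel has trace $E(X)$, with $|X|\leqslant N-p$. We obtain $W_N\leqslant CE_{N-p}/(p+1)$. Now take $p=\lfloor(N-M)/2\rfloor$ and use the first bound.
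\end{proof}

Suppose that $\lambda_j\asymp e^{-\gamma j^\alpha}$ with $\gamma>0$ and $0<\alpha<1$, and put $r=N^{1-\alpha}$. The mean value theorem and comparison with integrals give
\begin{equation}\label{eq:stretched}
\lambda_j\asymp\lambda_N\ \text{ for }|j-N|=O(r),\qquad
\tau_N\asymp r\lambda_N,\qquad\sum_{j\leqslant N}\lambda_j^{-1}\asymp r\lambda_N^{-1}.
\end{equation}
Taking $M=N-\lfloor r\rfloor$ in Proposition \ref{pr:upper} we get:

\begin{cor}\label{cor:upper}
If $\lambda_j\asymp e^{-\gamma j^\alpha}$ with $\gamma>0$ and $0<\alpha<1$, then $E_N=O(N^\alpha\tau_N)$ and $W_N=O(N^\alpha\lambda_{N+1})$.
\end{cor}

\chapter{Lower bounds by modulation}\label{ch:mod}

We now describe a way to bound the errors from below without any information on the nodes. Write $e_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x}$. Multiplication by $e_\xi$ preserves the zeros and the modulus of a function, but it may reduce its native norm a great deal. So each function can be charged only the norm of its cheapest modulation.

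\begin{prop}[Modulation]\label{pr:mod}
Let $V$ be the complex span of $D$ continuous functions that are orthonormal in $L_2(\Omega)$, and let $\mu>0$. Suppose that for every $f\in V$ there is $\zeta\in\R^n$ such that
\[
e_\zeta f\in\ns\qquad\text{and}\qquad\mu\,\|e_\zeta f\|_\Phi^2\leqslant\|f\|_2^2 .
\]
Then, for every $N<D$,
\[
W_N\geqslant\mu,\qquad E_N\geqslant(D-N)\,\mu .
\]
\end{prop}
\begin{proof}
Let $|X|\leqslant N$. The functions of $V$ that vanish on $X$ form a space with an $L_2$-orthonormal basis $f_1,\dots,f_d$, where $d\geqslant D-N$. A suitable modulation of $f_1$ lies in $\mathcal N_X^0$, has $L_2$-norm one and has squared native norm at most $1/\mu$. Hence $W(X)\geqslant\mu$.

Fix $x\in\Omega$, and put $k(x)=\sum_i|f_i(x)|^2$ and $f=\sum_i\overline{f_i(x)}f_i$. Then $f$ vanishes on $X$ and $f(x)=\|f\|_2^2=k(x)$. For the $\zeta$ associated with $f$,
\[
k(x)^2=|(e_\zeta f)(x)|^2\leqslant\Pf(x)^2\,\|e_\zeta f\|_\Phi^2\leqslant\Pf(x)^2\,k(x)/\mu .
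\]
Thus $\Pf(x)^2\geqslant\mu\,k(x)$ for every $x$, and integration gives $E(X)\geqslant\mu d$.
\end{proof}

\begin{remark}
We shall find $\zeta$ by averaging. For a translation invariant kernel, this replaces the spectral density by its local harmonic mean. A hole of relative width $1/K$ and height $1/K$ changes that mean by a bounded factor only. It therefore produces small eigenvalues from which interpolation cannot profit.
\end{remark}

\chapter{Rearranged kernels on the interval}\label{ch:interval}

This chapter contains the sharp results. We take $\Omega=[0,1]$, keep the eigenvalues and the eigenfunctions fixed, and change only the way in which they are paired.

\section{Definition and basic estimate}

\begin{defin}[Rearranged kernel]
Let $b_0\geqslant b_1\geqslant\dots>0$ be summable, and let $\sigma$ be a permutation of $\{0,1,2,\dots\}$ with $\sigma(0)=0$. We set
\[
\Phi_{b,\sigma}(x,y)=\sum_{l\in\Z}a_l\,e_l(x-y),\qquad a_l=b_{\sigma(|l|)} .
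\]
\end{defin}

This kernel is radial and periodic, and $\|f\|_\Phi^2=\sum_l|\hat f(l)|^2/a_l$. Its eigenvalues are $\lambda_j=b_{\lfloor j/2\rfloor}$, whatever $\sigma$ is. It is positive definite on $[0,1)$. To obtain a kernel that is positive definite on all of $\R$ we shall add a multiple of the Gaussian $G(x,y)=e^{-(x-y)^2}$.

\begin{defin}[Transposed block]
Let $1\leqslant s\leqslant L_0$ be integers and $L=L_0+s^2$. We say that $\sigma$ \emph{transposes the block} $(L_0,L]$ if it maps $\{0,\dots,L_0\}$ onto itself and
\[
\sigma(L_0+1+is+j)=L_0+1+js+i,\qquad0\leqslant i,j<s .
\]
\end{defin}

The $s$ smallest coefficients of the block are then placed at distance $s$ from each other.

\begin{theorem}[Basic estimate]\label{th:basic}
Let $\sigma$ transpose the block $(L_0,L]$, where $L=L_0+s^2$, and define $\mu$ by
\begin{equation}\label{eq:mu}
\frac1\mu=\frac1{s\,\lambda_{2L}}+\frac1{2s^2}\sum_{j=1}^{2L}\frac1{\lambda_j}.
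\end{equation}
Then for every $N\leqslant2L-s$ the kernel $\Phi_{b,\sigma}$ satisfies
\[
W_N\geqslant\mu,\qquad E_N\geqslant(2L-s-N)\,\mu .
\]
\end{theorem}
\begin{proof}
Let $I\subset[-L,L]$ be a set of $s$ consecutive integers. We claim that
\begin{equation}\label{eq:window}
\frac1s\sum_{l\in I}\frac1{a_l}\leqslant\frac1\mu .
\end{equation}
Since $L_0\geqslant s$, the set $I$ meets at most one of the two blocks $\pm(L_0,L]$. By symmetry we may assume that it misses the negative one.

The elements $l=L_0+1+is+j$ of $I$ in the positive block have distinct values of $j$, and $\sigma(l)\leqslant L_0+(j+1)s$. The other elements of $I$ have $\sigma(|l|)\leqslant L_0$, and we assign to them the unused values of $j$. Therefore
\[
\sum_{l\in I}\frac1{a_l}\leqslant\sum_{k=1}^s\frac1{b_{L_0+ks}}=\sum_{k=1}^s\frac1{\lambda_{2(L_0+ks)}} .
\]
The last term is $1/\lambda_{2L}$. For $k<s$, the $k$-th term is at most the average of $1/\lambda_j$ over the $2s$ indices that follow $2(L_0+ks)$. These sets of indices are disjoint and contained in $[1,2L]$, which proves \eqref{eq:window}.

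Let $V$ be spanned by the $e_l$ with $-L\leqslant l\leqslant L-s+1$, so that $D=2L-s+2$. For $f\in V$, \eqref{eq:window} gives
\[
\frac1s\sum_{\zeta=0}^{s-1}\|e_\zeta f\|_\Phi^2=\sum_l|\hat f(l)|^2\,\frac1s\sum_{\zeta=0}^{s-1}\frac1{a_{l+\zeta}}\leqslant\frac{\|f\|_2^2}{\mu}.
\]
One of the terms on the left is at most the average, and Proposition \ref{pr:mod} applies.
\end{proof}

\section{Sharpness of the upper bounds}

\subsection{A given number of nodes}

We first choose the eigenvalues according to $M$ and $N$.

\begin{theorem}[Oversampling]\label{th:over}
Let $1\leqslant M\leqslant N$ and $q=\max\{N+1-M,\sqrt N\}$. There is a radial kernel, positive definite on $\R$, such that on $\Omega=[0,1]$
\[
E_N\geqslant\frac1{400}\,\frac Nq\,\tau_M,\qquad W_N\geqslant\frac1{400}\,\frac N{q^2}\,\tau_M .
\]
In particular, both bounds of Proposition \ref{pr:upper} are attained up to absolute constants when $N+1-M\geqslant\sqrt N$.
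\end{theorem}
\begin{proof}
Let $s$ be the least positive integer with $2s^2+s\geqslant N+q$. Put $L_0=s$ and $L=s+s^2$, and let $\sigma$ transpose $(L_0,L]$. Then $2L-s-N\geqslant q$ and $3s^2\geqslant N$. Since $q\leqslant N$, we also have $s\leqslant\lceil\sqrt N\rceil\leqslant2q$. By the minimality of $s$ we have $2L+1<N+q+5s$, so
\[
2L+1-M\leqslant12q .
\]

Let $\eta=1/N$. Set $b_k=1$ if $2k+1\leqslant M$, set $b_k=\eta$ for the other $k\leqslant L$, and set $b_k=\eta\,2^{L-k}$ for $k>L$. Then $\lambda_j=1$ for $j<M$, $\lambda_j\leqslant\eta$ for $j>M$, and $\lambda_j\geqslant\eta$ for $j\leqslant2L+1$. It follows that
\[
\tau_M\leqslant12q\eta+2\eta\leqslant14q\eta,\qquad
\sum_{j\leqslant2L}\frac1{\lambda_j}\leqslant N+\frac{12q}\eta\leqslant\frac{13q}\eta .
\]
By \eqref{eq:mu},
\[
\frac1\mu\leqslant\frac{2s+13q}{2s^2\eta}\leqslant\frac{26\,q}{N\eta},\qquad\text{hence}\qquad
\mu\geqslant\frac{N\tau_M}{364\,q^2}.
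\]
Theorem \ref{th:basic} gives $W_N\geqslant\mu$ and $E_N\geqslant q\mu$ for $\Phi_{b,\sigma}$.

Finally, add $\varepsilon G$ to the kernel. The errors do not decrease, and by \eqref{eq:subadd} the tail $\tau_M$ grows by at most $\varepsilon$. For small $\varepsilon>0$ the statement follows.
\end{proof}

\begin{remark}[Truncated bases]
Let $K<\sqrt N/400$. Suppose that for every radial kernel on $[0,1]$ some rule with $N$ nodes gives a weighted SVD basis whose truncation after $M$ terms has a Power Function of squared $L_2$-norm at most $K\tau_M$. The theorem shows that $N+1-M\geqslant N/(400K)$. A guarantee with a constant factor therefore requires discarding a fixed proportion of the basis.
\end{remark}

\begin{remark}[Uniform norm]
Take $M=N$ odd and the periodic kernel of the proof. The Power Function of the projection onto the first $N$ eigenfunctions is constant and equal to $\sqrt{\tau_N}$. Every set of $N$ nodes has $\|\Pf\|_\infty\geqslant N^{1/4}\sqrt{\tau_N}/20$, so the gap is also present in the uniform norm.
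\end{remark}

\subsection{A given decay of the eigenvalues}

By transposing a sequence of blocks we obtain one kernel that works for infinitely many $N$.

\begin{theorem}[Prescribed decay]\label{th:decay}
Let $\gamma>0$, $0<\alpha<1$ and $b_k=e^{-\gamma(2k)^\alpha}$.
\begin{enumerate}
\item There are a permutation $\sigma$ and $c>0$ such that $\Phi_{b,\sigma}$ satisfies, for infinitely many $N$,
\[
E_N\geqslant c\,N^{\min\{\alpha,1-\alpha\}}\,\tau_N,\qquad W_N\geqslant c\,N^{\min\{\alpha,1-\alpha\}}\,\lambda_{N+1}.
\]
\item If $\alpha\leqslant1/2$, the kernel $\Phi_{b,\sigma}+G$ is radial, $\mathcal C^\infty$ and positive definite on $\R$. On $[0,1]$ it has $\lambda_j\asymp e^{-\gamma j^\alpha}$ and, along the same values of $N$,
\[
E_N\asymp N^\alpha\,\tau_N,\qquad W_N\asymp N^\alpha\,\lambda_{N+1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta=\min\{1/2,1-\alpha\}$, and define
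\[
L_1=1,\qquad s_\nu=\lceil L_\nu^\beta\rceil,\qquad L_{\nu+1}=L_\nu+s_\nu^2 .
\]
Then $s_\nu\leqslant L_\nu$ and $L_{\nu+1}\leqslant5L_\nu$. Let $\sigma$ fix $0$ and $1$ and transpose every block $(L_\nu,L_{\nu+1}]$.

For large $\nu$ put $L=L_{\nu+1}$, $s=s_\nu$ and $N=2L-s-\lceil L^{1-\alpha}\rceil$. With $r=N^{1-\alpha}$ we have
\[
s\asymp N^\beta=O(r),\qquad 2L-N=O(r),\qquad 2L-s-N\asymp r .
\]
By \eqref{eq:stretched} and \eqref{eq:mu},
\[
\frac1\mu\leqslant\frac C{\lambda_N}\Big(\frac1s+\frac r{s^2}\Big)\leqslant\frac{C'\,r}{s^2\lambda_N}.
\]
Since $s^2/r\asymp N^{\min\{\alpha,1-\alpha\}}$ and $\tau_N\asymp r\lambda_N$, Theorem \ref{th:basic} gives the first statement.

Now let $\alpha\leqslant1/2$. The kernel is $\mathcal C^\infty$ because $\sigma(k)\geqslant k/5$. From the expansion $G(x,y)=e^{-x^2}e^{-y^2}\sum_l(2xy)^l/l!$ we get $\lambda_{i+1}(G)\leqslant\sum_{l\geqslant i}2^l/l!=O(e^{-\gamma i})$. With $i=\lceil\sqrt j\rceil=O(j^{1-\alpha})$, Weyl's inequalities and \eqref{eq:stretched} give, for large $j$,
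\[
\lambda_j(\Phi_{b,\sigma})\leqslant\lambda_j(\Phi_{b,\sigma}+G)\leqslant\lambda_{j-i}(\Phi_{b,\sigma})+\lambda_{i+1}(G)\leqslant Ce^{-\gamma j^\alpha}.
\]
So the eigenvalues keep their order. The lower bounds follow by monotonicity, and the upper bounds are Corollary \ref{cor:upper}.
\end{proof}

\begin{remark}
For $\alpha=1/2$ we have $\tau_N\asymp\sqrt N\lambda_{N+1}$, and so $W_N\asymp\tau_N$ along these $N$. In this case the first term of \eqref{eq:santin} is the true order of the best squared worst-case error, although it exceeds the error of the eigenspace by a factor of order $\sqrt N$. The contribution of the cubature rule to $E(X)$ is larger than $\tau_N$ by a further factor $c\sqrt N$, for every rule.
\end{remark}

\section{Cases with no loss}

We next show that the loss disappears if the coefficients are in their natural order, or if they decay very fast.

Let $N=2k-1$. Let $\Lambda=\{l\in\Z:\sigma(|l|)<k\}$ be the set of the $N$ leading frequencies, and let $V_\Lambda$ be the span of the corresponding $e_l$. If $X$ is unisolvent for $V_\Lambda$, denote by $I_X$ the interpolation operator onto $V_\Lambda$. Since $\Pf(x)$ is at most the norm of the functional $f\mapsto f(x)-I_Xf(x)$, we have
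\begin{equation}\label{eq:alias}
E(X)\leqslant\sum_{l\notin\Lambda}a_l\,\|e_l-I_Xe_l\|_2^2 .
\end{equation}
It is enough to treat odd $N$, because for even $N$ we have $E_N\leqslant E_{N-1}$ and $\tau_{N-1}\leqslant2\tau_N$.

\begin{remark}[Natural order]
If $\sigma$ is the identity and $X=\{j/N:0\leqslant j<N\}$, each squared norm in \eqref{eq:alias} equals $2$. Hence $E_N\leqslant4\tau_N$ for all $N\geqslant1$. Comparing with Theorem \ref{th:decay}, we see that the eigenvalues of a radial kernel do not determine the order of $E_N$.
\end{remark}

\begin{prop}[Arbitrary order]\label{pr:fast}
For every rearranged kernel and every odd $N$,
\[
E_N\leqslant4\tau_N+64N^5\tau_{N+2}.
\]
\end{prop}
\begin{proof}
Let $h=\sigma^{-1}(k)$, so that $a_{\pm h}=\lambda_{N+1}=\lambda_{N+2}$. We shall construct a finite set $Z\subset[0,1)$ with two properties:
\begin{itemize}
\item[(a)] some $p\in e_h+V_\Lambda$ with $\|p\|_2^2\leqslant4$ vanishes on $Z$;
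\item[(b)] if $f\in V_\Lambda$ and $|f|\leqslant1$ on $Z$, then $\|f\|_2\leqslant7N^{3/2}$.
\end{itemize}

These imply the statement. By (b), $Z$ contains unisolvent sets. Choose one, $X$, that maximizes the modulus of the interpolation determinant. Its Lagrange functions are bounded by $1$ on $Z$, so $|I_Xe_l|\leqslant N$ on $Z$, and (b) gives $\|e_l-I_Xe_l\|_2\leqslant8N^{5/2}$ for all $l$. By (a) and the symmetry of $\Lambda$, we have $e_h-I_Xe_h=p$ and $e_{-h}-I_Xe_{-h}=\bar p$. It remains to insert these bounds in \eqref{eq:alias}.

To construct $Z$, set
\[
g=\max\Lambda,\qquad m=g+h,\qquad Z_1=\{j/m:0\leqslant j<m\},\qquad\Lambda'=\{l\in\Lambda:\ l+m\in\Lambda\}.
\]
Distinct elements of $\Lambda$ that are congruent modulo $m$ differ by exactly $m$, because $2g<2m$. So every $f\in V_\Lambda$ can be written as
\[
f=f_0+(e_m-1)f_1,
\]
where $f_1\in V_{\Lambda'}$ and the frequencies of $f_0\in V_\Lambda$ are distinct modulo $m$. If $|f|\leqslant1$ on $Z_1$, discrete orthogonality gives $\|f_0\|_2\leqslant1$, and hence $\|f_0\|_\infty\leqslant\sqrt N$. If $\Lambda'$ is empty we can therefore take $Z=Z_1$ and $p=e_h-e_{-g}$.

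Otherwise let $g'=\max\Lambda'$ and $m'=g+g'$. Since $h\notin\Lambda$, we have $-g\notin\Lambda'$. Thus $m'>0$, and the elements of $\Lambda'\subset(-g,g']$ are distinct modulo $m'$.

The set $Y=\{x\in[0,1):|e_m(x)-1|<1/N\}$ has measure at most $1/(2N)$. By averaging over $y$, some shifted grid $Z_2=\{y+j/m'\bmod1:0\leqslant j<m'\}$ has at most a fraction $1/(2N)$ of its points in $Y$. Put $Z=Z_1\cup Z_2$ and
\[
p=(e_m-1)\big(e_{-g}-e_{-m'}(y)\,e_{g'}\big).
\]
This function vanishes on $Z$. It has unimodular coefficients at the four distinct frequencies $h$, $-g$, $g'$ and $g'+m$, the last three of which lie in $\Lambda$. So (a) holds.

If $|f|\leqslant1$ on $Z$, then $|f_1|\leqslant N(1+\sqrt N)\leqslant2N^{3/2}$ on $Z_2\setminus Y$, while $|f_1|^2\leqslant N\|f_1\|_2^2$ everywhere. The mean of $|f_1|^2$ over $Z_2$ equals $\|f_1\|_2^2$, so
\[
\|f_1\|_2^2\leqslant4N^3+\tfrac12\|f_1\|_2^2 .
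\]
Hence $\|f\|_2\leqslant1+2\sqrt8\,N^{3/2}\leqslant7N^{3/2}$, which is (b).
\end{proof}

\begin{cor}[Threshold]\label{cor:dich}
Let $b_k=e^{-\gamma(2k)^\alpha}$ with $\gamma>0$. If $0<\alpha<1$, the ratio $E_N/\tau_N$ of $\Phi_{b,\sigma}$ is unbounded for some $\sigma$. If $\alpha>1$, it is bounded uniformly in $N$ and $\sigma$.
\end{cor}
\begin{proof}
The first part is Theorem \ref{th:decay}. For $\alpha>1$ we have $k^5\sum_{i>k}b_i=o(b_k)$, and Proposition \ref{pr:fast} applies.
\end{proof}

\chapter{Radial kernels on general domains}\label{ch:domain}

In this chapter we show that the gap depends neither on periodicity nor on the dimension. We assume that $\Omega\subset\R^n$ is compact, has nonempty interior and satisfies
\begin{equation}\label{eq:boundary}
|\Omega+B_\delta|\leqslant|\Omega|+C_\Omega\,\delta\qquad(0<\delta\leqslant1),
\end{equation}
where $B_\delta$ is the closed ball of radius $\delta$ centered at the origin. This holds for the closure of every bounded Lipschitz domain, and so for the four planar domains used in the experiments of \cite{San}.

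\section{A density with thin spherical holes}

For a bounded, integrable, radial function $a\geqslant0$ let
\[
\Phi_a(x,y)=\int_{\R^n}a(\xi)\,e_\xi(x-y)\,d\xi .
\]
This is a radial kernel, and it is positive definite on $\R^n$ if $a>0$ on a ball. Its integral operator $T_a$ on $L_2(\Omega)$ satisfies $(T_af,f)=\int a|\hat f|^2$ and $\tr T_a=|\Omega|\int a$. Moreover,
\begin{equation}\label{eq:norm}
f=\int F(\xi)\,e_\xi\,d\xi\ \text{ on }\Omega\qquad\Longrightarrow\qquad\|f\|_{\Phi_a}^2\leqslant\int\frac{|F|^2}{a}.
\end{equation}

Fix $0<\theta<1/2$. In this section and the next, constants depend only on $\Omega$ and $\theta$, and $R$ is sufficiently large. We set
\[
K=R^\theta,\qquad s=\sqrt R,\qquad w=s/K,\qquad\Delta=R^n/K,\qquad v=|\Omega|\,|B_1| .
\]
Note that $R^{n-1/2}=o(\Delta)$.

\begin{defin}[Perforated density]
Let
\[
H=\{\xi\in B_R:\dist(|\xi|,s\Z)\leqslant w\},\qquad H'=\{\xi\in B_{R-s}:\dist(|\xi|,s\Z)\leqslant w/2\}.
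\]
The density $a_R$ equals $1$ on $B_R\setminus H$, equals $1/K$ on $H$, and vanishes outside $B_R$.
\end{defin}

We have $|H|\asymp|H'|\asymp\Delta$ and $H'+B_{w/2}\subset H$.

Consider a ball of radius $s$. On it $|\xi|$ varies in an interval of length at most $2s$, and the radii belonging to $H$ fill a part of this interval of length at most $4w$. Every sphere meets the ball in a set of surface measure $O(s^{n-1})$. So $H$ occupies a fraction $O(1/K)$ of the ball, and
\begin{equation}\label{eq:harm}
\frac1{|B_s|}\int_{B_s}\frac{d\zeta}{a_R(\xi+\zeta)}\leqslant C\qquad\forall\,\xi\in B_{R-s}.
\end{equation}

\section{Errors and eigenvalues}

The first proposition says that interpolation behaves as if there were no holes. The dimension count in its proof is Landau's \cite{Lan}.

\begin{prop}[Errors]\label{pr:err}
There is an integer $D\geqslant vR^n-CR^{n-1/2}$ such that $\Phi_{a_R}$ satisfies $W_N\geqslant c$ and $E_N\geqslant c\,(D-N)$ for all $N<D$.
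\end{prop}
\begin{proof}
Let $B=B_{R-s}$ and $A=T_{1_B}$. Then $0\leqslant A\leqslant I$ and $\tr A=|\Omega||B|\geqslant vR^n-CR^{n-1/2}$. By \eqref{eq:boundary} we have $|(\Omega+z)\setminus\Omega|\leqslant C|z|^{1/2}$ for all $z$. Plancherel's theorem and scaling give
\[
\tr(A-A^2)=\int|\widehat{1_B}(z)|^2\,|(\Omega+z)\setminus\Omega|\,dz
\leqslant CR^{n-1/2}\int|\widehat{1_{B_1}}(z)|^2|z|^{1/2}\,dz .
\]
The last integral is finite because $\widehat{1_{B_1}}(z)=O(|z|^{-(n+1)/2})$.

Let $V$ be the span of the eigenfunctions of $A$ with eigenvalue at least $1/2$, and let $D=\dim V$. On $[0,1]$ the indicator function of $[1/2,1]$ dominates $x-2(x-x^2)$. Hence
\[
D\geqslant\tr A-2\tr(A-A^2)\geqslant vR^n-CR^{n-1/2}.
\]

Every $f\in V$ has the form $f=Ag$ with $g\in V$. Thus $f=\int_B\hat g(\xi)e_\xi\,d\xi$ on $\Omega$, and $\int_B|\hat g|^2=(Ag,g)\leqslant2\|f\|_2^2$. For $\zeta\in B_s$, \eqref{eq:norm} gives
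\[
\|e_\zeta f\|_{\Phi_{a_R}}^2\leqslant\int_B\frac{|\hat g(\xi)|^2}{a_R(\xi+\zeta)}\,d\xi .
\]
By \eqref{eq:harm}, the mean of the right-hand side over $\zeta\in B_s$ is at most $C\|f\|_2^2$. Proposition \ref{pr:mod} applies with $\mu=1/C$.
\end{proof}

The eigenvalues, in contrast, drop about $\Delta$ indices before $vR^n$. We prove this with a trace inequality of Berezin's type \cite{Ber} based on two windows. One is fixed and detects the holes, and the other covers the rest of $\Omega$.

\begin{prop}[Eigenvalue tail]\label{pr:tail}
There is $c_0>0$ such that, for every large $R$, some integer $J\leqslant vR^n-3c_0\Delta$ satisfies $\tau_J(\Phi_{a_R})\leqslant C\Delta/K$.
\end{prop}
\begin{proof}
Let $t=4/K\leqslant1/4$, and let $J$ be the number of eigenvalues $\lambda_j\geqslant t$ of $T_{a_R}$.

We first bound $J$ from below. The operator $T_{1_H}$ has at most $4|\Omega||H|$ eigenvalues larger than $1/4$. Let $B$ and $V$ be as in the previous proof. Since $a_R\geqslant1_B-1_H$, we have $(T_{a_R}f,f)\geqslant\|f\|_2^2/4$ for every $f\in V$ orthogonal to the corresponding eigenfunctions. Hence
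\begin{equation}\label{eq:J}
J\geqslant D-4|\Omega||H|\geqslant vR^n-C\Delta .
\end{equation}

Next we bound $\sum_j\min\{\lambda_j,t\}=tJ+\tau_J$ from above. Fix $\theta<\theta'<1/2$, and set $\delta=R^{-\theta'}$ and $\Omega'=\Omega+B_\delta$. Take a real smooth function $\chi$, supported in $\Omega'$ and equal to $1$ on $\Omega$, whose derivatives of order $l$ are $O(\delta^{-l})$ for each $l$. Fix also a nonzero smooth function $\psi_1$, independent of $R$ and supported in the interior of $\Omega$, with $0\leqslant\psi_1\leqslant1/2$. Put $\psi_2=(1-\psi_1^2)^{1/2}$.

Let $\widetilde T$ be the operator on $L_2(\Omega')$ with kernel $\chi(x)\Phi_{a_R}(x,y)\chi(y)$. Its compression to $L_2(\Omega)$ is $T_{a_R}$, so its eigenvalues dominate the $\lambda_j$. Define $U=\min\{\widetilde T,t\}$ by functional calculus. Since $\psi_1^2+\psi_2^2=1$, Plancherel's theorem applied to each eigenfunction of $U$ gives
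\[
\tr U=\sum_{i=1}^2\int_{\R^n}(U\psi_ie_\xi,\psi_ie_\xi)_{L_2(\Omega')}\,d\xi .
\]
Using $U\leqslant\widetilde T$ and $U\leqslant tI$ we obtain
\begin{equation}\label{eq:berezin}
tJ+\tau_J\leqslant\sum_{i=1}^2\int_{\R^n}\min\big\{m_i(\xi),\ t\|\psi_i\|_{L_2(\Omega')}^2\big\}\,d\xi,
\end{equation}
where
\[
m_i(\xi)=\int a_R(\xi+\zeta)\,|\widehat{\chi\psi_i}(\zeta)|^2\,d\zeta .
\]

We use the first entry of the minimum in two regions. Outside $B_{R+s}$ we have, for every $l$,
\[
\int_{|\xi|>R+s}m_i(\xi)\,d\xi\leqslant|B_R|\int_{|\zeta|>s}|\widehat{\chi\psi_i}(\zeta)|^2\,d\zeta\leqslant C_lR^n(\delta s)^{-2l}.
\]
Since $\delta s=R^{1/2-\theta'}$, this is at most $t$ for a suitable $l$ and large $R$. For $\xi\in H'$, the relations $\chi\psi_1=\psi_1$ and $H'+B_{w/2}\subset H$ give
\[
m_1(\xi)\leqslant\frac{\|\psi_1\|_2^2}K+\int_{|\zeta|>w/2}|\hat\psi_1(\zeta)|^2\,d\zeta\leqslant\frac t2\,\|\psi_1\|_2^2 ,
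\]
because $w=R^{1/2-\theta}$ and $\hat\psi_1$ decays faster than any power.

Everywhere else we use the second entry of the minimum. Dividing \eqref{eq:berezin} by $t$, we get
\[
J+\frac{\tau_J}t\leqslant|\Omega'|\,|B_{R+s}|-\frac12\|\psi_1\|_2^2\,|H'|+2 .
\]
By \eqref{eq:boundary}, the first term on the right is at most $vR^n+CR^{n-\theta'}=vR^n+o(\Delta)$. As $|H'|\asymp\Delta$, there is $c_0>0$ such that $J+\tau_J/t\leqslant vR^n-3c_0\Delta$. This is the bound on $J$, and together with \eqref{eq:J} it gives $\tau_J\leqslant Ct\Delta$.
\end{proof}

\section{A single kernel}

It remains to superpose perforated densities at widely separated scales.

\begin{theorem}[General domains]\label{th:domain}
Let $\Omega\subset\R^n$ be compact, with nonempty interior, and suppose that \eqref{eq:boundary} holds. Let $0<\alpha<1/(2n)$. There are a $\mathcal C^\infty$ radial kernel, positive definite on $\R^n$, and a sequence of pairs $M<N$ with $N\to\infty$ and $N-M\asymp N^{1-\alpha}$, along which
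\[
E_N\asymp\frac N{N-M}\,\tau_M,\qquad W_N\asymp\frac N{(N-M)^2}\,\tau_M .
\]
In particular, $E_N\geqslant cN^\alpha\tau_N$ and $W_N\geqslant cN^\alpha\lambda_{N+1}$ for infinitely many $N$.
\end{theorem}
\begin{proof}
Take $\theta=n\alpha$. The kernel is $\Phi_a$, with
\[
a=\sum_{\nu\geqslant1}\varepsilon_\nu\,a_{R_\nu},\qquad\varepsilon_\nu=R_\nu^{-n-\nu},
\]
where the large radii $R_1<R_2<\dots$ are chosen inductively.

Let $a_{<\nu}$ be the sum of the first $\nu-1$ terms. It has compact support. Projecting onto the polynomials of degree less than $k$ and using Taylor's formula for $e_\xi$, we find
\[
\tau_{k^n}(\Phi_{a_{<\nu}})\leqslant\big(C_\nu^k/k!\big)^2,
\]
where $C_\nu$ does not depend on $k$ or on $R_\nu$. These tails decay faster than any power of the index. So for $\nu\geqslant2$ we can choose $R_\nu$ so large that
\[
\tau_j(\Phi_{a_{<\nu}})\leqslant\varepsilon_\nu\quad\text{for all }j\geqslant c_0R_\nu^{n-\theta},
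\qquad\text{and}\qquad R_\nu^{-\nu}\leqslant2^{-\nu}\varepsilon_{\nu-1}.
\]
By the second condition, the terms after the $\nu$-th contribute a trace of at most $v\varepsilon_\nu$. The density $a$ is positive and all its moments are finite, so $\Phi_a$ is positive definite and $\mathcal C^\infty$.

For $R=R_\nu$ set
\[
M=\lceil vR^n-2c_0\Delta\rceil,\qquad N=\lfloor vR^n-c_0\Delta\rfloor .
\]
For large $\nu$ we have $N\asymp R^n$, $N-M\asymp\Delta\asymp N^{1-\alpha}$ and $K\asymp N/(N-M)$. The integer $J$ of Proposition \ref{pr:tail} satisfies $M-J\geqslant c_0\Delta$. Hence \eqref{eq:subadd} gives
\[
\tau_M(\Phi_a)\leqslant\varepsilon_\nu+C\varepsilon_\nu\frac\Delta K+v\varepsilon_\nu\leqslant C'\varepsilon_\nu\frac\Delta K ,
\]
where we used $\Delta/K=R^{n-2\theta}\geqslant1$.

On the other hand, $a\geqslant\varepsilon_\nu a_R$, and $D-N\geqslant c_0\Delta/2$ for large $\nu$. By Proposition \ref{pr:err} and monotonicity,
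\[
W_N\geqslant c\,\varepsilon_\nu\geqslant c'\frac K\Delta\,\tau_M,\qquad E_N\geqslant c\,\varepsilon_\nu\Delta\geqslant c'K\,\tau_M .
\]
The reverse inequalities are Proposition \ref{pr:upper}. The last assertion follows from $\tau_M\geqslant\tau_N$ and $\tau_M\geqslant(N-M)\lambda_{N+1}$.
\end{proof}

\chapter{Conclusions and further work}

For radial kernels in general, no choice of cubature rule makes the weighted SVD basis as accurate as the eigenbasis of the same size, even up to a constant depending on the kernel. This already fails on an interval, a square or a disk. When $\lambda_j\asymp e^{-\gamma j^\alpha}$ with $\alpha\leqslant1/2$, the best refinement of \eqref{eq:santin} that can be deduced from the decay alone is given by Corollary \ref{cor:upper}, and radial kernels on the interval attain it.

We have not found the largest possible value of $E_N/\tau_N$ for radial kernels on $[0,1]$. Our argument stops at $\sqrt N$ for the following reason. Averaging over $s$ modulations costs about $s$ dimensions at the edge of the spectrum. So about $s$ holes at mutual distance $s$ are needed, and they must fit among about $N$ frequencies. Proposition \ref{pr:fast} shows that, for periodic kernels, one pair of holes produces no loss.

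For the same reason, when $1/2<\alpha<1$ the worst loss of the rearranged kernels is only known to lie between $N^{1-\alpha}$ and $N^\alpha$, and the case $\alpha=1$ is open. In dimension $n\geqslant2$ we do not claim that the exponent $1/(2n)$ is optimal.

Finally, Theorems \ref{th:over} and \ref{th:decay} show that $W_N$ can be as large as $c\,\tau_N$, but not that it can have a larger order. It would be interesting to know whether $W_N\leqslant C\tau_N$ holds for all radial kernels on an interval. In that case, for well-chosen nodes, the first term of \eqref{eq:santin} would by itself bound the worst-case error up to a constant.

\end{document}
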